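# Sampling, coarsening and the optimal error of sparse matrix sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarsening reduces a matrix $A$ to a matrix $C$ with $c$ columns by merging disjoint groups of columns, so it never increases the number of nonzeros. This paper determines how well $CC^T$ can approximate $AA^T$. Relative to $\|A\|_F^2$, the worst-case spectral error has order $c^{-1/2}$ for column sampling and $c^{-1}$ for dense sketches such as Frequent Directions. We show that for the best coarsening it has order exactly $c^{-1/2}(\log c)^{-1/4}$. If each column may belong to $s\ge2$ groups, the exact order becomes $(cs\log(2c/s))^{-1/2}$. No matrix with $c$ columns and at most $s$ times as many nonzeros as $A$ does better in the worst case, however it is computed. In particular, the accuracy of Frequent Directions can force a dense sketch of a very sparse matrix.

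## 1 Introduction

A common way to compute a partial SVD of a large matrix $A\in\mathbb R^{m\times n}$ is to replace it by a matrix $C$ with $c\ll n$ columns such that
$$\|AA^T-CC^T\|_2\le\epsilon\|A\|_F^2. \tag{1}$$
Column sampling achieves (1) with $1/\epsilon^2$ columns and preserves sparsity [8]. Frequent Directions needs only $O(1/\epsilon)$ columns, but they are dense [14].

Ubaru and Saad [19] proposed a third approach, which repeatedly matches nearly parallel columns and replaces each pair by one column. This coarsening preserves sparsity, and in their experiments it is more accurate than column norm sampling. Their Lemma 1, whose proof takes matched columns to have equal norms, is a bound of the form (1). They note its resemblance to the bound for Frequent Directions. However, their $\epsilon$ is an angle threshold, and no bound on $c$ comes with it.

This raises the question of where coarsening lies between the two older methods. *If the groups of columns and their coefficients are chosen in the best possible way, how many coarse columns does (1) require?* To our knowledge, the only dimension-free bounds available were the upper bound from sampling and the lower bound $\Omega(1/\epsilon)$ from the rank of $C$. We close this gap, and do the same when the groups may overlap.

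| Sketch with $c$ columns | Order of the optimal worst-case $\epsilon$ |
|---|---|
| Rescaled columns of $A$ (known) | $c^{-1/2}$ |
| Disjoint groups (Theorem 1) | $c^{-1/2}(\log c)^{-1/4}$ |
| Each column in at most $s$ groups, $2\le s\le c$ (Theorem 2) | $(cs\log(2c/s))^{-1/2}$ |
| Unrestricted (known) | $c^{-1}$ |

Coarsening therefore needs $\Theta(\epsilon^{-2}/\sqrt{\log(1/\epsilon)})$ columns. It beats every column selection rule by an unbounded factor, but it stays far from Frequent Directions. Allowing each column to be used twice changes the exponent of the logarithm.

Section 2 reviews earlier work and the tools we cite. Section 3 defines the problem and gives a coarsening algorithm. The bounds are proved in section 4 and applied in section 5.

## 2 Background

Throughout, $a_i$ is the $i$-th column of $A$, $G=AA^T$, and $A_k$ is a best rank $k$ approximation of $A$. Unmarked norms are Euclidean or spectral, and logarithms are to base 2. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants. We write $(x;y)$ for vertical stacking, and $\pm M\preceq N$ for $-N\preceq M\preceq N$.

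### 2.1 Random sampling

Let $\|A\|_F=1$, discard zero columns, and put $x_i=a_i/\|a_i\|$. Draw $N$ indices independently with probabilities $\|a_i\|^2$, and let $p_i$ be the fraction of draws equal to $i$. A variance computation gives
$$\mathbb E\Big\|G-\sum_ip_ix_ix_i^T\Big\|_F^2\le\frac1N, \tag{2}$$
see [8]. Better column selections exist when the stable rank is large [7] or the number of rows is small [12]. Neither result improves on $N^{-1/2}$ for all matrices.

### 2.2 Frequent Directions

This streaming algorithm has error at most $\|A-A_k\|_F^2/(c-k)$ for every $k<c$ [9, 14]. Liberty asked whether it has a sparse version. Ghashami and Phillips [10, Section 4] ruled out a direct extension of the algorithm. Our lower bound applies to every sparse output.

### 2.3 Clustering and rounding

Boedihardjo, Strohmer and Vershynin [5] studied the covariance lost when points of the unit ball are replaced by the means of $c$ clusters. Jain, Sah and Sawhney [11] obtained the optimal Frobenius loss, of order $(\log c)^{-1/2}$. From [5] we take the idea of clustering in about $\log c$ principal directions.

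We combine it with standard unbiased rounding, as in [3]. Let $x$ have at most $L$ coordinates, with $\|x\|\le1$. Round the coordinates of $\sqrt L\,x$ to adjacent integers, independently and without bias. The result $\zeta$ and the error $e=x-\zeta/\sqrt L$ satisfy
$$\|\zeta\|_1\le2L,\qquad \mathbb Ee=0,\qquad\|e\|\le1,\qquad\mathbb Eee^T\preceq I/L. \tag{3}$$
At most $2^L\binom{3L}{L}\le16^L$ integer vectors satisfy the first inequality.

### 2.4 Signs and sign patterns

We use two published theorems. The first is due to Kyng, Luh and Song [13] and extends the solution of the Kadison–Singer problem [16]. For any vectors $u_j$ there are signs such that
$$\Big\|\sum_j\pm u_ju_j^T\Big\|\le4\Big\|\sum_j\|u_j\|^2u_ju_j^T\Big\|^{1/2}. \tag{4}$$

The second is Warren's theorem [20], in the form that allows zeros [1, 18]. A list of $N$ real polynomials of degree at most two in $p\le N$ variables takes at most $(16\mathrm eN/p)^p$ sign patterns in $\{-1,0,1\}^N$.

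## 3 Coarsening

### 3.1 Groups and overlap

Write $C=AS$. The *overlap* of $S$ is the largest number of nonzeros in one of its rows. Overlap $s$ implies $\mathrm{nnz}(C)\le s\,\mathrm{nnz}(A)$.

Overlap one describes exactly the matrices obtained by discarding columns, rescaling them, and repeatedly replacing two columns by a linear combination. It includes the multilevel matching of [19], with or without initial sampling.

Define
$$\mathcal E(c,s,t)=\sup_{A\ne0}\ \inf_S\ \frac{\|AA^T-ASS^TA^T\|}{\|A\|_F^2}.$$
Here $A$ has arbitrary dimensions, and $S$ has at most $c$ columns, overlap at most $s$, and at most $t$ nonzeros per column. Thus $t=1$ is column selection, and $\ell$ levels of pairwise merging give $t=2^\ell$. We omit $t$ when it is unrestricted.

### 3.2 Sampling followed by coarsening

The second moment of a group of columns is the sum of a mean part and a covariance part. The algorithm below estimates the covariance from two columns of the group and the mean from the others. No column is used twice.

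**Algorithm 1.** *Input:* $A$ with $\|A\|_F=1$, and integers $c$, $L$ and $h\ge4$.

1. Draw $ch$ columns as in section 2.1. Discard the indices with $p_i=0$.
2. For each $i$ with $p_i>1/c$, output $\sqrt{p_i}\,x_i$ and remove $i$.
3. Project the remaining $x_i$ on the top $L$ eigenvectors of their matrix $\sum p_ix_ix_i^T$, and round as in (3). Indices with the same $\zeta$ form a *cell*.
4. In each cell, form as many disjoint *blocks* as possible, each consisting of $h$ indices with equal $p_i$. Output $\sqrt{p_i}\,x_i$ for every index left over.
5. In each block $J$, put $p_J=\sum_{l\in J}p_l$ and pick distinct $i,j\in J$. Output
$$\frac{\sqrt{p_J}}{h-2}\sum_{l\in J\setminus\{i,j\}}x_l\qquad\text{and}\qquad\sqrt{\frac{(h-3)\,p_J}{2(h-2)}}\,(x_i-x_j).$$

## 4 Analysis

### 4.1 Three lemmas

The first lemma fixes random choices without losing a logarithm. It is a repeated halving argument of a known kind; see Bownik [6] for closely related selector theorems.

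**Lemma 1.** *Let $z_1,\dots,z_N$ be finitely supported random vectors with $\|z_j\|^2\le\tau$ and $\|\sum_j\mathbb Ez_jz_j^T\|\le\theta$. One can choose a value of each $z_j$ so that*
$$\Big\|\sum_jz_jz_j^T-\sum_j\mathbb Ez_jz_j^T\Big\|\lesssim\sqrt{\theta\tau}+\tau.$$

**Proof.** There are finitely many choices, so by approximation we may assume that each $z_j$ is uniform on a list of $2^r$ vectors, with repetitions. We halve all the lists $r$ times. When they have length $2^l$, let $M_l$ be $2^{-l}$ times the sum of $zz^T$ over all their entries.

Split each list into pairs $z,z'$ and apply (4) to the vectors $u=(z;z')$. These satisfy $\|u\|^2\le2\tau$ and $\|\sum uu^T\|\le2^{l+1}\|M_l\|$. Keep $z$ or $z'$ according to the sign. The two diagonal blocks in (4) give
$$\|M_{l-1}-M_l\|=2^{-l}\Big\|\sum\pm(zz^T-z'z'^T)\Big\|\le16\sqrt{2^{-l}\tau\|M_l\|}.$$
Hence $D=\max_l\|M_l-M_r\|$ satisfies $D\le40\sqrt{\tau(\theta+D)}$, which implies the claim. $\square$

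We often apply Lemma 1 to stacked vectors. In that case $\theta$ may be taken to be the sum of the bounds for the components, and the conclusion controls every block of the error.

**Lemma 2.** *Let $x_i$ be unit vectors with weights $0<p_i\le1/L$ and $\sum p_i\le1$. The rounding in step 3 can be chosen to have the following property. For any disjoint sets $J$, each contained in a cell and having weighted mean $\mu_J$,*
$$\Big\|\sum_J\sum_{i\in J}p_i(x_i-\mu_J)(x_i-\mu_J)^T\Big\|\lesssim\frac1L.$$

**Proof.** Write $x_i=\nu_i+e_i+x_i'$. Here $\nu_i$ is the rounded projection, $e_i$ is the rounding error, and $x_i'$ is orthogonal to the top $L$ eigenvectors. Since the trace is at most one, $\|\sum p_ix_i'x_i'^T\|\le1/L$. By (3) and Lemma 1 with $\theta=\tau=1/L$, some rounding has $\|\sum p_ie_ie_i^T\|\lesssim1/L$.

This proves the bound with $\nu_i$ in place of $\mu_J$. The vector $\nu_i$ is constant on each $J$. Replacing it by the mean can only decrease the sum in the semidefinite order. $\square$

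The lower bounds rest on a count of sign patterns, in the manner of Alon, Frankl and Rödl [2].

**Lemma 3.** *There is an absolute integer $K$ with the following property. Let $1\le s\le c$, $n=Kc$ and $k=\lceil Ks\log(2c/s)\rceil$. Some $Q\in\{\pm1\}^{k\times n}$ satisfies*
$$\|Q-XY^T\|_F^2\ge kn/4$$
*for all $X\in\mathbb R^{k\times c}$ and all $Y\in\mathbb R^{n\times c}$ with $\mathrm{nnz}(Y)\le4sn$.*

**Proof.** Put $N=kn$. The number of maximal supports for $Y$ is one if $4s\ge c$, and otherwise it is
$$\binom{nc}{4sn}\le(2c/s)^{4sn}\le2^{4N/K}.$$
For a fixed support, the $N$ entries of $XY^T$ are quadratic polynomials in at most $kc+4sn\le5N/K$ variables. By Warren's theorem, if $K$ is large then all supports together give at most $2^{0.1N}$ sign patterns.

For each pattern, at most $2^{0.82N}$ sign matrices differ from it in at most $N/4$ places. Some $Q$ therefore differs from every pattern in more than $N/4$ places. Each such place contributes at least one to the squared error. $\square$

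### 4.2 Disjoint groups

**Theorem 1.** *For all $c\ge1$ and $1\le t\le\infty$,*
$$\mathcal E(c,1,t)\asymp\frac1{\sqrt{c\,\min\{t,\sqrt{\log2c}\}}}.$$
*In particular, $\mathcal E(c,1)\asymp c^{-1/2}(\log2c)^{-1/4}$.*

**Proof.** Since $\mathcal E\le1$ and $\mathcal E$ is nonincreasing in $c$, we may assume that $c$ is large.

*Upper bound.* It suffices to use $4c$ columns. Let $\|A\|_F=1$, $L=\lfloor\frac18\log c\rfloor$ and $h=\min\{t,\lfloor\sqrt L\rfloor\}$. If $h<4$, the bound follows from (2). Otherwise run Algorithm 1, choosing a sample with error at most $1/\sqrt{ch}$ and the rounding of Lemma 2.

Step 2 outputs at most $c$ columns. There are at most $16^L\le\sqrt c$ cells, and the remaining $p_i$ take at most $h$ values. Step 4 therefore outputs at most $h^2\sqrt c\le c$ columns. There are at most $c$ blocks, each with $p_J\le h/c$. In total we have at most $4c$ coarse columns, formed from disjoint groups of size at most $t$.

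Fix a block $J$ with mean $\mu$. Put $r_l=x_l-\mu$ and $\Gamma=\frac1h\sum_{l\in J}r_lr_l^T$. The block contributes $p_J(\mu\mu^T+\Gamma)$ to the sampled matrix. For a uniformly random pair $i\ne j$, let $d=r_i-r_j$ and $f=r_i+r_j$. Since $\mathbb Er_ir_j^T=-\Gamma/(h-1)$,
$$\mathbb Ef=0,\qquad\mathbb Edd^T=\frac{2h}{h-1}\Gamma,\qquad\mathbb Eff^T=\frac{2(h-2)}{h-1}\Gamma.$$
The first output of step 5 is $\sqrt{p_J}\,(\mu-f/(h-2))$. The two outputs together contribute
$$p_J\Big(\mu\mu^T-\frac{\mu f^T+f\mu^T}{h-2}+\frac{ff^T}{(h-2)^2}+\frac{h-3}{2(h-2)}dd^T\Big), \tag{5}$$
whose expectation is exactly $p_J(\mu\mu^T+\Gamma)$.

Apply Lemma 1 to $z_J=\sqrt{p_J}\,(d;\,f;\,\mu/(h-2))$. We have $\tau\lesssim h/c$, and Lemma 2 gives $\theta\lesssim1/L+1/h^2\lesssim1/h^2$. Summed over $J$, the deviation of (5) from its expectation is a bounded combination of blocks of $\sum(z_Jz_J^T-\mathbb Ez_Jz_J^T)$. For suitable pairs its norm is therefore $O(1/\sqrt{ch}+h/c)=O(1/\sqrt{ch})$.

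*Lower bound in terms of $t$.* For finite $t$, take $n=2ct$ and $A=(\mathbf1^T;I_n)$. At least $n/2$ rows of $S$ vanish, so the block $(SS^T-I)\mathbf1$ of the error has norm at least $\sqrt{n/2}$. As $\|A\|_F^2=2n$, we get $\mathcal E(c,1,t)\ge1/(4\sqrt{ct})$.

*Lower bound for groups of any size.* Take $Q$, $n$ and $k$ from Lemma 3 with $s=1$, and let
$$A=(\mathbf1^T;\ Q/\sqrt k;\ I_n),\qquad\|A\|_F^2=3n.$$
Write $SS^T=\sum_j\beta_jy_jy_j^T$, where the $y_j$ are unit vectors with disjoint supports $J_j$. Put $m_j=\|Qy_j\|^2/k$, so that $m_j\le|J_j|$. Lemma 3, applied to $Y=[y_1,y_2,\dots]$ and $X=QY$, gives
$$\sum_jm_j\le3n/4. \tag{6}$$

Let $N=SS^T-I$ and $\eta=\|ANA^T\|$. We show that $\eta\gtrsim\sqrt n/k^{1/4}$. We may assume $\eta\le\sqrt n$, and then $k\eta\le n/16$ because $c$ is large.

Each of the blocks $QNQ^T/k$, $NQ^T/\sqrt k$ and $N\mathbf1$ has norm at most $\eta$. Taking the trace of the first and the Frobenius norm of the second gives
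$$\sum_j\beta_jm_j\ge n-k\eta\ge\frac{15n}{16},\qquad\sum_j(\beta_j-1)^2m_j\le k\eta^2. \tag{7}$$
Call $j$ *large* if $\beta_j\ge9/8$. By (6), the other indices contribute at most $27n/32$ to the first sum. Since $\beta_j-1\ge\beta_j/9$ for large $j$,
$$\sum_{j\text{ large}}(\beta_j-1)m_j\ge n/96.$$
The matrix $N$ is block diagonal, and on the support of a large $j$ all its eigenvalues have modulus at least $1/8$. Hence
$$\sum_{j\text{ large}}m_j\le\sum_{j\text{ large}}|J_j|\le64\|N\mathbf1\|^2\le64\eta^2.$$
The Cauchy–Schwarz inequality and (7) now give $(n/96)^2\le64\eta^2\cdot k\eta^2$. Thus $\eta/(3n)\gtrsim n^{-1/2}k^{-1/4}$, where $n\asymp c$ and $k\asymp\log2c$. $\square$

The last argument explains the exponent $1/4$. The rows of $Q$ lose energy under every merging, so some groups must be scaled up. The constant row allows this only on a small set of columns, where the scaling must then be large.

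In terms of levels, Theorem 1 says that $\ell$ levels of merging gain a factor of order $2^{\ell/2}$ over sampling, up to about $\frac12\log\log c$ levels. Further levels gain only a constant in the worst case.

### 4.3 Overlapping groups

With overlap $s$, the goal is to encode $sL$ principal coordinates of each column using $O(s)$ nonzeros. Tabulating all patterns on $L$ coordinates is the "four Russians" device [4, 15]. We add a random correction that makes the mean of the code linear in the data. This keeps the norm of the sparse factor independent of $s$.

**Lemma 4.** *There is an absolute integer $K_0\ge1$ with the following property. Let $s,L\ge1$ be integers and $g=2^{K_0L}$. If $\|A\|_F\le1$ and all $\|a_i\|^2\le1/(sL)$, then $A=XY^T+R$, where*

- *$Y$ has at most $gs$ columns, overlap at most $13s$, and $\|Y\|\le1$;*
- *$XX^T\preceq gG$, and the columns of $X$ lie in the span of the eigenvectors of $G$ with eigenvalue above $1/(sL)$;*
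- *$\|R\|^2\lesssim1/(sL)$.*

**Proof.** Work in an eigenbasis of $G$. The rows of $A$ are then orthogonal, and their squared norms are the eigenvalues $\lambda_l$.

Put the rows with $\lambda_l\le1/(sL)$ into $R$. Fewer than $s$ rows have $\lambda_l>1/s$. Represent these exactly, with their normalizations as columns of $Y$ and the numbers $\sqrt{\lambda_l}$ in $X$.

Fewer than $sL$ rows remain. Split them into consecutive *bands*, closing a band when it has $L$ rows or its eigenvalues sum to at least $1/s$. There are at most $3s$ bands, each with eigenvalue sum at most $2/s$.

Consider a band with $L'\le L$ rows and coordinate vectors $b_1,\dots,b_{L'}$. Let $D$ have as its columns all nonzero $\zeta\in\mathbb Z^{L'}$ with $\|\zeta\|_1\le2L$. Let $[\zeta]$ be the standard basis vector that selects the column $\zeta$ of $D$, and set $[0]=0$. Write $\zeta^{(l)}$ for $\zeta$ with all coordinates after the $l$-th set to zero. For $l$ uniform in $\{1,\dots,L'\}$, define
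$$y(\zeta)=[\zeta]+L'\big([\zeta^{(l-1)}]+\zeta_l[b_l]-[\zeta^{(l)}]\big).$$
This vector has at most four nonzeros and norm at most $5L^2$. The term in parentheses lies in the kernel of $D$, and its sum over $l$ telescopes. Therefore
$$Dy(\zeta)=\zeta,\qquad\mathbb E_l\,y(\zeta)=\sum_l\zeta_l[b_l]. \tag{8}$$

Let $u$ be the part of $a_i$ in this band. Round $u/\|u\|$ to $\zeta/\sqrt L$ as in (3), and encode $u$ by $\sqrt s\,\|u\|\,y(\zeta)$. If $u=0$, the code is zero. The band's block of $X$ is $D/\sqrt{sL}$, which maps the code to $\|u\|\zeta/\sqrt L$.

Make these choices independently across bands. Let $y_i$ and $e_i$ be the stacked codes and rounding errors of column $i$. By (8), $\mathbb Ey_i$ is $\sqrt{sL}$ times an isometric copy of the banded part of $a_i$. The banded eigenvalues are at most $1/s$, so
$$\Big\|\sum_i(\mathbb Ey_i)(\mathbb Ey_i)^T\Big\|\le L.$$
The covariances of $y_i$ and $e_i$ are block diagonal. Using the eigenvalue sum of each band and (3),
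$$\Big\|\sum_i\mathrm{Cov}(y_i)\Big\|\le50L^4,\qquad\Big\|\sum_i\mathbb Ee_ie_i^T\Big\|\le\frac2{sL}.$$
Also $\|y_i\|^2\le25L^4$ and $\|e_i\|^2\le1/(sL)$.

Lemma 1 now applies to $(y_i/L^2;\sqrt{sL}\,e_i)$ with $\theta,\tau=O(1)$. It gives $\|Y\|\lesssim L^2$ and $\|R\|^2\lesssim1/(sL)$. The matrix $Y$ has at most $s+3s\cdot16^L$ columns and overlap at most $13s$.

Finally, $\|D\|^2\le4L^216^L$ and the banded eigenvalues exceed $1/(sL)$, so $XX^T\preceq4L^216^LG$. Move a scalar factor $O(L^2)$ from $Y$ to $X$ and take $K_0$ large. $\square$

The next lemma removes a relative error by adding a few unrestricted columns.

**Lemma 5.** *Suppose $C=AS$ and $\pm(CC^T-\rho G)\preceq\alpha G+\beta I$, where $\rho\ge1$ and $\alpha,\beta\ge0$. Rescaling $S$ and appending $j$ columns to it gives a sketch $C'$ with*
$$\|G-C'C'^T\|\le\beta+2\alpha\lambda_{j+1}(G).$$

**Proof.** The matrix $E=G-CC^T/(\rho+\alpha)$ satisfies $-\beta I\preceq E\preceq2\alpha G+\beta I$, and its range lies in that of $A$. Append $\sqrt\lambda\,u$ to $C/\sqrt{\rho+\alpha}$ for each of the top $j$ eigenpairs $(\lambda,u)$ of $E$ with $\lambda>0$. The remaining eigenvalues lie in $[-\beta,\ \beta+2\alpha\lambda_{j+1}(G)]$. $\square$

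**Theorem 2.** *For all integers $2\le s\le c$,*
$$\mathcal E(c,s)\asymp\frac1{\sqrt{cs\log(2c/s)}}.$$
*Moreover, for $1\le s\le c$ there is a nonzero matrix $A$ with entries in $\{0,\pm1\}$ such that*
$$\|AA^T-CWC^T\|\gtrsim\frac{\|A\|_F^2}{\sqrt{cs\log(2c/s)}} \tag{9}$$
*for every $C$ with $c$ columns and $\mathrm{nnz}(C)\le s\,\mathrm{nnz}(A)$, and every $W\in\mathbb R^{c\times c}$.*

**Proof.** *Lower bound.* Take $Q$ from Lemma 3 and let $A=(Q;I_n;\dots;I_n)$, with $k$ copies of the identity. Then $\mathrm{nnz}(A)=\|A\|_F^2=2kn$. Split $C=(C_0;C_1;\dots;C_k)$ in the same way. At least $k/2$ of the blocks $C_1,\dots,C_k$ have at most $4sn$ nonzeros.

The first $k$ rows of the error contain the blocks $Q-C_0WC_l^T$. By Lemma 3, these rows have squared Frobenius norm at least $k^2n/8$, and hence spectral norm at least $\sqrt{kn/8}$. Dividing by $2kn$ proves (9). This also gives the lower bound on $\mathcal E(c,s)$.

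*Reductions for the upper bound.* Normalize $\|A\|_F=1$ and output unchanged the at most $c$ columns with $\|a_i\|^2>1/c$. It remains to treat a matrix with
$$\|A\|_F\le1,\qquad\|a_i\|^2\le1/c.$$
We give two constructions, each with at most $5c$ columns in total. The first has overlap two, and after replacing $c$ by $\lfloor c/5\rfloor$ it covers $2\le s<16$. The second has overlap $16s$ and covers the other cases, after replacing $(c,s)$ by $(\lfloor c/16\rfloor,\lfloor s/16\rfloor)$. Bounded values of $c$ are covered by $\mathcal E\le1$.

*Overlap two.* Apply Lemma 2 with $p_i=\|a_i\|^2$ and $L=\lfloor\frac18\log c\rfloor$. Split each cell into blocks of weight $p_J\le2/c$, all but at most one of weight at least $1/c$. This gives at most $c+\sqrt c$ blocks.

For each block, output $\sqrt{p_J}\,\mu_J$ and $z_J=\sqrt{p_J}\,(x_i-\mu_J)$, where $i\in J$ has probability $p_i/p_J$. The error is $\sum(z_Jz_J^T-\mathbb Ez_Jz_J^T)$. Lemma 1, with $\theta\lesssim1/L$ and $\tau=8/c$, makes it $O(1/\sqrt{cL})$.

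*General overlap.* Put $q=c/s$. If $q<2^{14K_0}$, the rank $s$ truncated SVD has error at most $1/s$, which suffices. Otherwise let $L$ be the largest integer for which $g=2^{K_0L}$ satisfies $g^{14}\le q$. Then $L\asymp\log2q$. Set
$$\epsilon=\frac1{\sqrt{csL}},\qquad k=g^3s,\qquad\delta=\sqrt{k/c}\le\min\{1,\ g^2\epsilon s\}.$$

Let $V$ contain the right singular vectors of $A$ with squared singular value above $1/k$. Put $U=AVV^T$ and $B=A-U$. Then $V$ has at most $k$ columns, $G=UU^T+BB^T$, and $\|B\|^2\le1/k$. Projecting the factorization of Lemma 4 on the range of $U$ gives
$$U=XY^T+R,\qquad XX^T\preceq gUU^T,\qquad\|R\|^2\lesssim\frac1{sL},\qquad\mathrm{rank}\,R\le k.$$

*Step 1: sample.* The matrix $M=(V^T;\ \sqrt kB;\ Y^T;\ \sqrt{sL}\,R)$ has $\|M\|\lesssim1$ and $\|M\|_F^2\lesssim k$. Apply Lemma 1 to $c$ draws of column norm sampling from $M$, for which $\theta\lesssim1$ and $\tau\lesssim k/c$. We obtain a diagonal matrix $\Omega$ such that $I-\Omega$ is nonnegative, has at most $c$ nonzeros, and
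$$\|M\Omega M^T\|\lesssim\delta. \tag{10}$$
Let $C_0$ consist of the corresponding rescaled columns of $A$, so that $G-C_0C_0^T=A\Omega A^T$. Put $F=B\Omega Y$. The blocks of (10) give
$$\|F\|\lesssim1/\sqrt c,\qquad\|R\Omega B^T\|\lesssim\epsilon,\qquad\|B\Omega B^T\|\lesssim\delta/k\le\epsilon.$$
Writing $O(\epsilon)$ for a symmetric matrix of that norm, we have
$$G=C_0C_0^T+U\Omega U^T+XF^T+FX^T+O(\epsilon). \tag{11}$$

*Step 2: correct the sampling error.* Put $\gamma^2=\delta/g$ and $T_1=\gamma X+F/\gamma$. Since $\|F\|^2/\gamma^2\lesssim1/\sqrt{gsc}\le\epsilon$,
$$XF^T+FX^T=T_1T_1^T-\gamma^2XX^T+O(\epsilon).$$
By (10), $\pm(U\Omega U^T-\gamma^2XX^T)\preceq\kappa\delta UU^T$ for an absolute constant $\kappa$. We can therefore write
$$\kappa\delta UU^T+U\Omega U^T-\gamma^2XX^T=T_2T_2^T\preceq2\kappa\delta UU^T,$$
where $T_2$ has at most $k$ columns.

Let $T=[T_1,T_2]$, padded with zeros to $2k$ columns. Add $\kappa\delta G=\kappa\delta UU^T+O(\epsilon)$ to (11). This gives
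$$(1+\kappa\delta)G=C_0C_0^T+TT^T+O(\epsilon). \tag{12}$$
Define $\Delta=\epsilon(sG+I)$. The same estimates give $TT^T\preceq O(1)(\delta G+\epsilon I)$, so
$$\|\Delta^{-1/2}T\|\lesssim g. \tag{13}$$

*Step 3: make the correction sparse.* The matrix $S_1=[\Omega Y/\gamma,\,0]$ has overlap at most $13s$. Since $F=A\Omega Y-U\Omega Y$,
$$T-AS_1=[\gamma X-U\Omega Y/\gamma,\ T_2]=AVZ$$
for some $Z$ with $\|Z\|\le\omega$, where $\omega^2\asymp g\delta$. Indeed, $\gamma^2XX^T$ and $T_2T_2^T$ are at most $O(\delta)(AV)(AV)^T$, and $\|V^T\Omega Y\|^2/\gamma^2\lesssim g\delta$ by (10).

Let $w_i^T$ be row $i$ of $VZ$. Row $i$ of $V$ has squared norm at most $k\|a_i\|^2$, so $\|w_i\|^2\le\omega^2k/c$. Split the $2k$ coordinates into $h=2g^3$ sets of size $s$. Form $\tilde w_i$ by keeping a uniformly random one of these sets in $w_i$ and multiplying by $h$. Then
$$\mathbb E\tilde w_i=w_i,\qquad\|\tilde w_i\|^2\le h^2\omega^2k/c,\qquad\Big\|\sum_i\mathbb E\tilde w_i\tilde w_i^T\Big\|\le h\omega^2,$$
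since the last sum is $h$ times the block diagonal part of $Z^TZ$.

Apply Lemma 1 to
$$z_i=\big((G+I/s)^{-1/2}a_i;\ \tilde w_i/(\omega\sqrt h)\big),$$
with $\theta=2$ and $\tau=s/c+hk/c\le3g^6/q$. Let $S_2$ have the chosen rows $\tilde w_i^T$, and put $N=A(S_2-VZ)$. The off-diagonal block gives
$$\|\Delta^{-1/2}N\|^2\lesssim\frac{h\omega^2}{\epsilon s}\cdot\frac{g^6}q\lesssim\frac{g^{12}}q\le g^{-2}. \tag{14}$$

Now set $C=[C_0,\ A(S_1+S_2)]=[C_0,\ T+N]$. By (12), (13) and (14),
$$\pm\big(CC^T-(1+\kappa\delta)G\big)\preceq O(\epsilon)(sG+I).$$
Since $\lambda_{s+1}(G)\le1/s$, Lemma 5 with $j=s$ reduces the error to $O(\epsilon)$. The overlap is at most $1+13s+s+s\le16s$. Including the columns kept at the start, there are at most $2c+2k+s\le5c$ columns. $\square$

The constructions are existence proofs, because Lemma 1 rests on (4). Algorithm 1 can also be run with independent random choices. In both of its uses of Lemma 1, $\mathrm{tr}\sum\mathbb Ez_jz_j^T=O(L\theta)$, and in the rounding step one may take $\tau=1/c$. The matrix Bernstein inequality with intrinsic dimension [17] then gives the bound of Theorem 1 with constant probability, up to a factor $O(\sqrt{\log\log c})$.

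## 5 Applications

**i. Partial SVD.** Let $H_k$ contain the top $k$ left singular vectors of $C$, and put $\eta=\|AA^T-CC^T\|$. The perturbation argument of [8], used in [19, Theorem 1], gives
$$\|A-H_kH_k^TA\|_F^2\le\|A-A_k\|_F^2+2k\eta,\qquad\|A-H_kH_k^TA\|^2\le\|A-A_k\|^2+2\eta.$$
By Theorem 1, for $\epsilon\le1/2$ every matrix has a coarsening with $O(\epsilon^{-2}/\sqrt{\log(1/\epsilon)})$ columns for which $\eta\le\epsilon\|A\|_F^2$. No two columns of $A$ need be nearly parallel.

**ii. Error relative to the tail.** The stronger form of the Frequent Directions guarantee also carries over. For every $k\ge1$, some sketch with $c+2k$ columns and overlap $s+2k$ satisfies
$$\|AA^T-CC^T\|\lesssim\mathcal E(c,s)\,\|A-A_k\|_F^2.$$

To see this, put $\phi=\|A-A_k\|_F^2$. If $\phi=0$, use the SVD. Otherwise cap the singular values of $A$ at $\sqrt{\phi/k}$, obtaining $A'$ with $\|A'\|_F^2\le2\phi$. Then $A=DA'$ for a symmetric $D$ with $D^2\preceq I+kG/\phi$. A near-optimal $S$ for $A'$ therefore satisfies
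$$\pm(ASS^TA^T-G)\preceq O(\mathcal E(c,s))(kG+\phi I).$$
Apply Lemma 5 with $j=2k$, using $\lambda_{2k+1}(G)\le\phi/k$.

**iii. Sparse Frequent Directions.** Fix a constant $K'$. For large $c$, take $s=\lfloor\alpha c\rfloor$ in (9), with $\alpha>0$ small in terms of $K'$. The matrix $A$ in that proof has a fraction $O(1/c)$ of nonzero entries and no zero row. Every $m\times c$ sketch of it with error at most $K'\|A\|_F^2/c$ has more than $s\,\mathrm{nnz}(A)\ge sm$ nonzeros. A constant fraction of the sketch must thus be nonzero, even with unlimited computation and a dense middle factor $W$.

## 6 Conclusion

We have determined, up to absolute constants, the worst-case covariance error of coarsening for every sketch size and every overlap. Disjoint merging improves on sampling by a factor of order $(\log c)^{1/4}$. Overlap $s\ge2$ improves on it by a factor of order $\sqrt{s\log(2c/s)}$, which is optimal among all sketches with the same bound on fill-in.

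The constants are large, so these results describe limits rather than practical running times or savings. They show that a substantial advantage of disjoint coarsening over sampling must come from structure in the data. Our hard examples have rank of order $c$, and the optimal error for matrices of much smaller rank is left open.
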